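# On Global Convergence and Generalization of Dropout Training Beyond the Lazy Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that dropout can make stochastic gradient descent converge globally on two-layer ReLU networks and keep it from overfitting. For every data distribution and every initialization, Gaussian dropout on whitened, sign-symmetrized inputs comes within $\epsilon$ of the absolute-loss risk of the best network of variation norm $B$, using $\tilde O(dB^4/\epsilon^8)$ samples. It needs no weight decay, norm constraint, early stopping or added noise. A companion result covers Bernoulli dropout with a smoothed logistic loss and a randomized error signal. Both variants learn parities from polynomially many samples, where kernel methods need exponentially many. The mask variance grows with the width, and the width and the number of iterations are exponential.

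## 1 Introduction

Dropout multiplies the hidden units of a network by independent random masks during training (Srivastava et al., 2014). It was introduced to prevent overfitting, and its noise is often credited with moving gradient methods out of poor solutions. A learning-theoretic account should establish both effects for the iterates of the algorithm on a nonlinear network.

Mianjy and Arora (2020) bounded the number of iterations that dropout needs to learn with a two-layer ReLU network. Their analysis takes place in the lazy regime, where the weights stay near a Gaussian initialization, and it assumes that the neural tangent kernel separates the data. Stochastic gradient descent (SGD) without dropout already succeeds under this assumption (Ji and Telgarsky, 2019). This leaves open whether dropout can be the reason that a network finds good features and generalizes.

We prove that it can, when the variance of the masks is proportional to the width. The bias that the masks put into the gradient controls the norm of the network. Their fluctuations give the neurons nearly independent diffusions, which search for missing features. Our contributions are the following.

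1. We prove that, from any initialization and on any sample, dropout training competes with every two-layer network of bounded norm. The bound is non-asymptotic, and a single width works for all long training horizons.
2. We derive agnostic, distribution-free test error bounds with sample complexity nearly linear in the dimension and independent of the width. Under Bernoulli masks they hold for sub-networks whose expected size is independent of both the dimension and the width.
3. We replace the kernel margin assumption by the margin of an arbitrary two-layer network. This gives an exponential separation from kernel methods.

Section 2 reviews earlier work and Section 3 defines the algorithm. Section 4 states the results and their limitations. Section 5 outlines the argument, which the Appendix gives in full.

## 2 Related Work

One line of work studies the penalty obtained by averaging the loss over the masks (Wager et al., 2013; Mianjy et al., 2018). Arora et al. (2021) bound the Rademacher complexity of ReLU networks with a small penalty, without showing that training reaches them. We borrow their random sign flips of the inputs. Wei et al. (2020) distinguish this explicit effect of dropout from the implicit effect of its noise. Our proof uses both.

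For nonlinear networks, Jain et al. (2015) give conditions under which a dropout perturbation lowers the error with constant probability. Senen-Cerda and Sanders (2020) prove convergence to a stationary set. The global guarantees of Mianjy and Arora (2020) and Liao and Kyrillidis (2022) are in the lazy regime.

Chizat et al. (2025) classify the large-width limits of dropout over bounded time horizons, and Maass and Chizat (2026) treat residual networks. The former show that the penalty survives when the keep probability is of order $1/m$, where $m$ is the width, and they describe the masks by a Poisson law in that case. We use this scaling of the masks. To our knowledge, no earlier result gives global convergence of dropout training for nonlinear networks outside the lazy regime.

Our argument is closest to the theory of mean-field Langevin dynamics (Mei et al., 2018; Nitanda et al., 2022; Chizat, 2022), from which we take the free energy and the comparison with a Gibbs measure. That theory gives sample-efficient learning of parities and multi-index models with exponential computation (Suzuki et al., 2023; Mousavi-Hosseini et al., 2024). It adds independent Gaussian noise to every neuron and confines the weights explicitly. Here the masks must supply both. The resulting noise is correlated across neurons, the drift is discontinuous, and the objective need not be convex in the distribution of the neurons.

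Other routes to the variation-norm class of Bach (2017) use re-injected neurons with weight decay (Wei et al., 2019), or an infinite-width flow that is assumed to converge (Chizat and Bach, 2020). Smoothing an empirical measure to define its entropy is familiar from particle methods (Carrillo et al., 2019). Our generalization proof uses the sampling argument of Schapire et al. (1998).

## 3 Preliminaries and Notation

Let $\mathcal D$ be a distribution of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, where the last coordinate of $x$ is the constant $1$. We observe $n$ i.i.d. examples $(x_i,y_i)$.

**Preprocessing.** Put $\hat\Sigma=\frac1n\sum_i x_ix_i^\top$, $A=\hat\Sigma^{-1/2}$ and $z_i=Ax_i$. If $\hat\Sigma$ is singular, we invert it on its range and let the weights live there. The dimension only decreases, and every bound below remains valid. In training and in testing, the network receives $\zeta Ax$, where $\zeta$ is a fresh uniform sign. The label is unchanged.

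**Network.** Let $\sigma(s)=\max\{s,0\}$, with the subgradient convention $\sigma'(0)=1/\sqrt2$. The width $m$ is even. The outer weights $a_r$ are fixed, half at $+1$ and half at $-1$. For a matrix $W$ with rows $w_r$ and a mask $b\in\mathbb R^m$, the full and the masked network are
$$f(z;W)=\frac1m\sum_{r=1}^m a_r\sigma(w_r^\top z),\qquad g(z;W,b)=\frac1m\sum_{r=1}^m b_ra_r\sigma(w_r^\top z).$$

We treat both mask laws of Srivastava et al. (2014). The $b_r$ are i.i.d. with mean one, and $\lambda\in(0,1]$ sets their strength. We write $\ell'$ for the derivative of the loss in $g$.

| | Gaussian variant | Bernoulli variant |
|---|---|---|
| mask $b_r$ | $\mathcal N(1,\lambda m)$ | $\mathrm{Bern}(q)/q$, with $q=1/(\lambda m)$ |
| labels | $1\le\lvert y\rvert\le2$ | $y=\pm1$ |
| loss $\ell(g,y)$ | $\lvert y-g\rvert$ | $\ln(1+e^{-yg})+\mu yg$ |
| error signal $\alpha$ | $-\ell'(g,y)$ | random in $\{\pm\sqrt m\}$, with mean $-\ell'(g,y)$ |
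| constants | $M=1$, $\mu=1$, $\Lambda=2\sqrt\lambda$ | $M=\sqrt m$, $\mu\in(0,\frac12]$, $\Lambda=\lambda$ |

The Gaussian variant is ordinary SGD with Gaussian dropout. It covers binary labels and, after an affine change, any bounded regression labels. The Bernoulli variant uses the logistic loss with label smoothing $\mu$, and backpropagates an unbiased one-bit estimate of the loss derivative. In both variants $|\alpha|=M$ almost surely. Set
$$p=\frac{2nd}{\lambda\mu},\qquad \tau=\frac1{p^2},\qquad \eta=\frac{4\tau}{M^2\,\mathbb E b_1^2}.$$

> **Algorithm 1 (Dropout training).** Start from any $W_1$. For $t=1,\dots,T$:
> 1. *Sample:* draw $(z,y)$ uniformly from the $2n$ pairs $(\pm z_i,y_i)$, and draw a mask $b_t$.
> 2. *Forward:* compute $g(z;W_t,b_t)$ and the error signal $\alpha$.
> 3. *Update:* set $w_{r,t+1}=w_{r,t}+\eta\,\alpha\, b_{r,t}\,a_r\,\sigma'(w_{r,t}^\top z)\,z$ for every $r$.

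**Competitors.** Let $\mathcal F_B$ consist of the functions
$$f^*(x)=\int|u^\top x|\,d\nu(u)\quad\text{with}\quad\int\big(\mathbb E_{\mathcal D}(u^\top x)^2\big)^{1/2}\,d|\nu|(u)\le B,$$
where $\nu$ is a finite signed measure. Define $\hat{\mathcal F}_B$ in the same way with the empirical distribution. These classes contain ReLU networks of every width. Indeed, with suprema over the support of $\mathcal D$,
$$\sum_j|c_j|\sup|u_j^\top x|\le B\quad\Longrightarrow\quad\sum_jc_j\sigma(u_j^\top x)\in\mathcal F_{2B}\ \text{ on that support}.\tag{1}$$
To see this, write $\sigma(s)=(|s|+s)/2$. The linear part $l$ satisfies $|l|\le B/2$, so $l=|l+B/2|-|B/2|$.

Our theorems are agnostic. The separable case is described by the following condition.

**Assumption 1 (Network margin).** Some $f^*\in\mathcal F_1$ satisfies $yf^*(x)\ge\gamma>0$ almost surely.

A kernel margin $\gamma_0$ in the sense of Mianjy and Arora (2020) implies Assumption 1 with $\gamma=\gamma_0^2/8$ (Lemma B.3). Corollary 4.4 shows that the network margin can be exponentially larger than the kernel margin.

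### 3.1 Notation

The letter $C$ denotes absolute constants, and $P$ denotes quantities of the form $p^C$. Both may change from one occurrence to the next. We write $\operatorname{avg}$ for the average over $r\in[m]$, and set $N_j(W)=\operatorname{avg}\|w_r\|^j$ and $N=N_2$.

The symbol $\hat{\mathbb E}$ averages over the $2n$ pairs $(\pm z_i,y_i)$. Preprocessing gives $\|z\|\le\sqrt n$ and, for every $w$,
$$\hat{\mathbb E}zz^\top=\mathrm I,\qquad\hat{\mathbb E}\sigma(w^\top z)^2=\tfrac12\|w\|^2,\qquad\hat{\mathbb E}\,\sigma'(w^\top z)^2zz^\top=\tfrac12\mathrm I.\tag{2}$$

The dropout objective is $L(W)=\hat{\mathbb E}\,\mathbb E_b\,\ell(g(z;W,b),y)$. By Jensen's inequality it bounds the training loss of the full network. Both losses are nonnegative, convex and $1$-Lipschitz, with $\ell(0,y)\le2$ and $\ell(g,y)\ge\mu|g|-2$. The smoothed logistic loss also satisfies $\ell\ge\mu|g|$ and $\ell''\le1/4$.

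## 4 Main Results

Throughout this section we assume that, for a sufficiently large absolute constant $C_0$,
$$m\ge\exp(p^{C_0}),\qquad\eta T\ge\exp(p^{C_0})\,\big(1+N_4(W_1)\big).\tag{3}$$
There is no upper bound on $m$ or $T$, and no other condition on $W_1$. The first result concerns optimization.

**Theorem 4.1 (Global convergence).** In both variants, for every sample, every $B\ge0$ and every $f^*\in\hat{\mathcal F}_B$,
$$\frac1T\sum_{t=1}^T\mathbb E\,L(W_t)\le\frac1n\sum_{i=1}^n\ell(f^*(x_i),y_i)+CB\sqrt{\Lambda/\mu}+\lambda .$$

For the test error of the full network, let $\mathcal R(W)=\mathbb E_{x,y,\zeta}\min\{4,|y-f(\zeta Ax;W)|\}$. This bounds the absolute error of the output clipped to $[-2,2]$. For binary labels it also bounds the misclassification error.

**Theorem 4.2 (Agnostic learning).** Let $B\ge1$ and $\epsilon\in(0,1/3)$. Run the Gaussian variant with $\lambda=(\epsilon/B)^4$ on $n\ge dB^4\epsilon^{-8}\ln(dB/\epsilon)$ samples. Then for every $\mathcal D$,
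$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R(W_t)\le\inf_{f^*\in\mathcal F_B}\mathbb E|y-f^*(x)|+C\epsilon,$$
where the expectation on the left is over the sample and the algorithm.

Bernoulli masks select sub-networks. Their error is $\mathcal R(W;b)=\mathbb P_{x,y,\zeta}\{y\,g(\zeta Ax;W,b)\le0\}$.

**Theorem 4.3 (Compression).** Let $B\ge1$ and $\epsilon\in(0,1/3)$. Run the Bernoulli variant with $\mu=\epsilon/B$ and $\lambda=(\epsilon/B)^3$ on $n\ge dB^3\epsilon^{-5}\ln(dB/\epsilon)$ samples. The sub-networks have expected width $(B/\epsilon)^3$, and for every $\mathcal D$,
$$\frac1T\sum_{t=1}^T\mathbb E\,\mathcal R(W_t;b_t)\le\inf_{f^*\in\mathcal F_B}\mathbb E\log_2\big(1+e^{-yf^*(x)}\big)+C\epsilon .$$
Under Assumption 1, the choice $B=\gamma^{-1}\ln(1/\epsilon)$ gives error $C\epsilon$ from $\tilde O(d\gamma^{-3}\epsilon^{-5})$ samples.

No kernel method has such guarantees, and they fail without the randomness of the masks.

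**Corollary 4.4 (Separation).** Let $x$ be uniform on $\{\pm1\}^{d-1}\times\{1\}$. Let $y$ be the product of the coordinates in an unknown set $S\subseteq[d-1]$ of size $k\ge2$.

1. Both variants reach error $C\epsilon$ from $\tilde O(dk^8/\epsilon^8)$ samples. In the Gaussian variant this also holds for the squared error of the output clipped to $[-1,1]$.
2. Suppose a method outputs a function from a space of dimension at most $n$ that is chosen without the labels, such as the span of a kernel at the training inputs. Then for some $S$ its expected squared error is at least $1-n/\binom{d-1}{k}$. Every fixed feature map of norm at most one has margin at most $\binom{d-1}{k}^{-1/2}$ for some $S$.
3. Suppose all rows of $W_1$ are equal. If the masks are removed, or if each update is averaged over them, every iterate has misclassification error at least $1/4$.

For $k=\lfloor d/2\rfloor$, dropout needs $\operatorname{poly}(d)$ samples and kernel methods need $2^{\Omega(d)}$. The second item is the standard dimension argument (see Kamath et al., 2020).

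Under (3) the network is far wider than the sample, and it may start at a solution that memorizes the sample. Theorem 4.2 says that dropout leaves such a solution, and that its time-averaged test error stays near that of the best competitor however long training runs. The initialization of Mianjy and Arora (2020), which is $\mathcal N(0,m\mathrm I)$ in our scaling, is covered with $T$ polynomial in $m$.

The running time cannot be made polynomial in this generality, assuming local pseudorandom generators with polynomial stretch. By (1), a DNF formula of polynomial size has inverse-polynomial network margin, and such formulas are hard to learn under that assumption (Daniely and Vardi, 2021). We do not know whether exponential width is necessary.

The results have three further limitations. They do not cover a fixed dropout rate: the Bernoulli variant fixes the expected number of retained units instead. That variant also adds scalar noise through $\alpha$, so only in the Gaussian variant does dropout act unaided. Finally, the bounds concern a uniformly random iterate, and we do not claim that the powers of $B$ and $\epsilon$ are optimal.

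## 5 Proofs

Write $W'$ for the result of one step from $W$, and $\Delta_r=w_r'-w_r$. One-step expectations are conditional on $W$. Since $\alpha^2$ is constant and the mask is independent of the example, (2) gives the exact identity
$$\mathbb E\,\Delta_r\Delta_r^\top=2\eta\tau\,\mathrm I.\tag{4}$$
Every neuron therefore receives isotropic noise of temperature $\tau$, wherever it is and whatever the labels are.

Let $\bar\alpha=\mathbb E[\alpha\mid z,y]$. The largest correlation between this residual and a single neuron is
$$\Gamma(W)=\max_{\|w\|=1}\big|\hat{\mathbb E}\,\bar\alpha\,\sigma(w^\top z)\big|\le1 .$$
The first lemma reduces Theorem 4.1 to a bound on $\Gamma$.

**Lemma 5.1.** For every $f^*\in\hat{\mathcal F}_B$, with $L^*=\frac1n\sum_i\ell(f^*(x_i),y_i)$,
$$\mathbb EN(W')-N(W)\le2\eta\big(L^*-L(W)+2B\,\Gamma(W)+\tau d\big).$$
In particular, $f^*=0$ gives $\mathbb EN(W')-N(W)\le2\eta(3-L(W))$.

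Large weights make the masked output noisy and hence make $L$ large. This confines the weights without any projection.

**Lemma 5.2.** Under (3), $\frac1T\sum_{t\le T}\mathbb E(1+N(W_t))^{3/2}\le P$, where $P$ does not depend on $C_0$.

To bound $\Gamma$ we construct a free energy for the finite network. Write $\theta=(a,w)\in\{\pm1\}\times\mathbb R^d$ and $\phi_\theta=a\sigma(w^\top z)$, and abbreviate $\phi_r=\phi_{\theta_r}$. Integrals over $\theta$ include the sum over $a$, and gradients are taken in $w$. For a probability measure $\rho$ on neurons, define a random output $G_\rho$ as follows.

- In the Gaussian variant, $G_\rho\sim\mathcal N\big(\int\phi\,d\rho,\ \lambda\int\phi^2d\rho\big)$.
- In the Bernoulli variant, $G_\rho=\lambda\sum_{j\le J}\phi_{\theta_j}$, with $J\sim\mathrm{Poisson}(1/\lambda)$ and independent $\theta_j\sim\rho$.

Let $F(\rho)=\hat{\mathbb E}\,\mathbb E\,\ell(G_\rho,y)$, and let $V_\rho(\theta)$ be its first variation, written out in Appendix B.

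Let $K$ be the probability density proportional to $\exp(-\sqrt{1+\|w\|^2})$, and $K_h(w)=h^{-d}K(w/h)$ for $h\in(0,1]$. Let $\hat\rho$ be the empirical measure of the neurons and $\rho=\hat\rho*K_h$. Define
$$\Phi(W)=F(\rho)+\tau\int\rho\ln\rho,\qquad\Xi=V_\rho+\tau\ln\rho,\qquad\mathcal I(W)=\int\|\nabla\Xi\|^2d\rho .$$
The main step is that the discrete algorithm dissipates $\Phi$.

**Lemma 5.3.** There is a constant $C$ such that, for $h\le p^{-C}$ and $m\ge h^{-7d}$,
$$\mathbb E\Phi(W')\le\Phi(W)-\frac\eta4\,\mathcal I(W)+P\eta\sqrt h\,(1+N(W))^{3/2}.$$

Hence $\mathcal I$ is tiny at most times, and then $\rho$ is close to a Gibbs measure on a large ball. A neuron that correlates with the residual creates a deep well in $V_\rho$, so the Gibbs measure must have very low energy. That would force the output to be larger than the loss allows.

**Lemma 5.4.** For every constant $C_1$ there are constants $C_2$ and $C$ with the following property. If $N(W)\le p^{C_1}$ and $\max\{\mathcal I(W),h,1/m\}\le\exp(-p^{C_2})$, then
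$$\Gamma(W)^2\le C\Lambda\,(1+L(W))/\mu .$$

Theorem 4.1 follows by summing these inequalities over time. For Theorem 4.2, a bounded dropout objective implies that a small random sample of the neurons approximates the network, even on test inputs. For Theorem 4.3 the sub-networks are already small. A VC bound finishes both proofs.

## 6 Conclusion

When the mask variance scales with the width, dropout supplies both the exploration and the capacity control needed to learn two-layer networks under an arbitrary distribution. Our proof relies on the isotropy in (4). It remains open whether such a guarantee holds for the unmodified logistic gradient, for a fixed dropout rate, or at polynomial width.

## References

- R. Arora, P. Bartlett, P. Mianjy, N. Srebro. Dropout: explicit forms and capacity control. ICML, 2021.
- F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.
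- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR, 2019.
- M. Bebendorf. A note on the Poincaré inequality for convex domains. Z. Anal. Anwend., 2003.
- J. Carrillo, K. Craig, F. Patacchini. A blob method for diffusion. Calc. Var. PDE, 2019.
- L. Chizat. Mean-field Langevin dynamics: exponential convergence and annealing. TMLR, 2022.
- L. Chizat, F. Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
- L. Chizat, P. Marion, Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.
- A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. COLT, 2021.
- P. Jain, V. Kulkarni, A. Thakurta, O. Williams. To drop or not to drop: robustness, consistency and differential privacy properties of dropout. arXiv:1503.02031, 2015.
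- Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292, 2019.
- P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.
- F. Liao, A. Kyrillidis. On the convergence of shallow neural network training with randomly masked neurons. TMLR, 2022.
- J. Maass, L. Chizat. Dropout and random gradient masking are asymptotically equivalent in large ResNets. arXiv:2607.16761, 2026.
- S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
- P. Mianjy, R. Arora. On convergence and generalization of dropout training. NeurIPS, 2020.
- P. Mianjy, R. Arora, R. Vidal. On the implicit bias of dropout. ICML, 2018.
- A. Mousavi-Hosseini, D. Wu, M. Erdogdu. Learning multi-index models with neural networks via mean-field Langevin dynamics. arXiv:2408.07254, 2024.
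- A. Nitanda, D. Wu, T. Suzuki. Convex analysis of the mean field Langevin dynamics. AISTATS, 2022.
- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. Ann. Statist., 1998.
- A. Senen-Cerda, J. Sanders. Almost sure convergence of dropout algorithms for neural networks. arXiv:2002.02247, 2020.
- N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. JMLR, 2014.
- T. Suzuki, D. Wu, K. Oko, A. Nitanda. Feature learning via mean-field Langevin dynamics: classifying sparse parities and beyond. NeurIPS, 2023.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- S. Wager, S. Wang, P. Liang. Dropout training as adaptive regularization. NIPS, 2013.
- C. Wei, S. Kakade, T. Ma. The implicit and explicit regularization effects of dropout. ICML, 2020.
- C. Wei, J. Lee, Q. Liu, T. Ma. Regularization matters: generalization and optimization of neural nets vs their induced kernel. NeurIPS, 2019.

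## Appendix A. Auxiliary Theorems

**Theorem A.1 (Poincaré inequality).** Let $\pi\propto e^{-U}$ be a probability density on a Euclidean ball of radius $R$. For every Lipschitz function $u$,
$$\operatorname{Var}_\pi(u)\le R^2e^{\sup U-\inf U}\int\|\nabla u\|^2d\pi .$$
For constant $U$ this follows from the Payne–Weinberger inequality (Bebendorf, 2003). The general case follows by comparing densities.

**Theorem A.2 (Bartlett et al., 2019).** Thresholded ReLU networks with a fixed architecture of bounded depth and $s\ge2$ parameters have VC dimension at most $Cs\ln s$.

**Theorem A.3 (Vershynin, 2018, Theorem 8.3.23).** For a class of sets $E$ of VC dimension $v\ge1$, the empirical measure $\mathbb P_n$ of $n$ i.i.d. points satisfies $\mathbb E\sup_E|\mathbb P(E)-\mathbb P_n(E)|\le C\sqrt{v/n}$.

We also use Khintchine's inequality, the Gibbs variational principle, and the inequalities $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}(\rho,\pi)^2\le1-(\int\sqrt{\rho\pi})^2$.

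## Appendix B. Proofs

We assume $m\ge2/\lambda$ throughout, so that $q\le1/2$.

**Increments.** For $j\in\{2,3,4\}$,
$$\mathbb E\|\Delta_r\|^j\le P\eta\,m^{1-j/2},\qquad\text{and}\qquad\mathbb E\|\Delta_r\|^4e^{2\|\Delta_r\|/h}\le\frac{P\eta}m\ \text{ if }m\ge\frac P{h^2}.\tag{5}$$
In the Gaussian variant this holds because $1/m\le P\eta$ and $\|\Delta_r\|\le Pm^{-1/2}(1+|Z|)$ with $Z$ standard normal. In the Bernoulli variant, $\|\Delta_r\|\le Pm^{-1/2}$, and $\Delta_r\ne0$ with probability at most $q\le P\eta m$.

For fixed vectors $u_r$, put $c_r=a_r\sigma'(w_r^\top z)u_r^\top z$. Since $\alpha^2=M^2$, $\operatorname{Var}b_r\le m$ and $\eta M^2\le P/m$,
$$\mathbb E\big(\operatorname{avg}u_r^\top\Delta_r\big)^2=\eta^2M^2\,\mathbb E(\operatorname{avg}b_rc_r)^2\le2\eta^2M^2\,\hat{\mathbb E}\operatorname{avg}c_r^2\le\frac{P\eta}m\operatorname{avg}\|u_r\|^2.\tag{6}$$
The factor $1/m$ expresses that the masks decorrelate the neurons.

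**The smoothing kernel.** The first three derivatives of $\ln K$ are bounded in operator norm by absolute constants, and $\ln K$ is $1$-Lipschitz. Hence
$$\|\nabla^jK_h\|\le Ch^{-j}K_h\quad(j\le3),\qquad K_h(w+u)\le e^{\|u\|/h}K_h(w).\tag{7}$$
The first bound passes to mixtures, so $\|\nabla^j\ln\rho\|\le Ch^{-j}$ for $\rho=\hat\rho*K_h$ and $1\le j\le3$. Comparison with $e^{-\|w\|}$ gives $\int\|w\|^2K\le Cd^2$ and $\|K\|_\infty\le1/(d!\,\omega_d)\le1$, where $\omega_d$ is the volume of the unit ball.

**The first variation.** For a pair $(z,y)$, let $\Psi(f,v)=\mathbb E|y-f-\sqrt vZ|$ and define
$$\psi_\rho(u)=\begin{cases}u\,\partial_f\Psi+\lambda u^2\,\partial_v\Psi&\text{(Gaussian)},\\[2pt]\lambda^{-1}\,\mathbb E\big[\ell(G_\rho+\lambda u,y)-\ell(G_\rho,y)\big]&\text{(Bernoulli)}.\end{cases}$$
The derivatives of $\Psi$ are evaluated at the mean and variance of $G_\rho$. Set $V_\rho(\theta)=\hat{\mathbb E}\,\psi_\rho(\phi_\theta)$.

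**Lemma B.1.** For probability measures $\rho,\rho'$ with finite second moments, the following hold.

(a) $\psi_\rho(0)=0$, $|\psi_\rho'(0)|\le1$ and $0\le\psi_\rho''\le\Lambda$.

(b) $|\mathbb E[\alpha b_r\mid z,y]+\psi'_{\hat\rho}(\phi_r)|\le P/m$ and $|\bar\alpha+\psi'_{\hat\rho}(0)|\le P/m$.

(c) If $\rho=\hat\rho*K_h$, then $|\psi_\rho'(u)-\psi'_{\hat\rho}(u)|\le P(1+|u|)\min\{1,h\sqrt{1+N}\}$.

(d) With $\delta=\rho'-\rho$, the remainder $F(\rho')-F(\rho)-\int V_\rho\,d\delta$ is at most
$$P\,\hat{\mathbb E}\Big[\big(\textstyle\int\phi\,d\delta\big)^2+\big(\int\phi^2d\delta\big)^2\Big]\ \ \text{(Gaussian)},\qquad\hat{\mathbb E}\big(\textstyle\int|\phi|\,d|\delta|\big)^2\ \ \text{(Bernoulli)}.$$

*Proof. Gaussian variant.* By Jensen's inequality, the mean and variance of $G_\rho$ lie in the convex set $\mathcal K=\{(f,v):v\ge\lambda f^2\}$. On $\mathcal K$ we have $\max\{\sqrt v,|y-f|\}\ge\sqrt\lambda/2$, because either $|f|\ge1/2$ or $|y-f|\ge1/2$.

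Let $\kappa_v$ be the $\mathcal N(0,v)$ density. Then $|\partial_f\Psi|\le1$ and $\partial_v\Psi=\frac12\partial_f^2\Psi=\kappa_v(y-f)$. Also $\partial_v\kappa_v=\frac12\kappa_v''$, and
$$|\kappa_v^{(j)}(s)|\le C\max\{\sqrt v,|s|\}^{-j-1}\qquad(j\le2),$$
with $C=1/2$ for $j=0$. So on $\mathcal K$ we have $0\le\partial_v\Psi\le\lambda^{-1/2}$ and $\|\nabla^2\Psi\|\le P$. This gives (a), and Taylor's theorem gives (d).

Smoothing changes the mean and variance by at most $Ph\sqrt{1+N}$. Since $\nabla\Psi$ is bounded by $P$ and is $P$-Lipschitz on $\mathcal K$, (c) follows. Finally, $g$ has exactly the law of $G_{\hat\rho}$. Differentiating $\mathbb E\ell(g,y)$ in $\phi_r$, and in an additive shift of $g$, gives (b) with no error.

*Bernoulli variant.* Here $\psi_\rho'(u)=\mathbb E\ell'(G_\rho+\lambda u,y)$, which gives (a). Coupling each sampled neuron with its smoothed copy gives $\mathbb E|G_\rho-G_{\hat\rho}|\le Ph$, and (c) follows.

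Let $g_{-r}$ be the masked output without unit $r$. Then $\mathbb E[\alpha b_r\mid z,y]=-\mathbb E\ell'(g_{-r}+\lambda\phi_r,y)$. Both $g$ and $G_{\hat\rho}$ have the form $\lambda\sum_rn_r\phi_r$ with independent counts $n_r$, which are $\mathrm{Bern}(q)$ and $\mathrm{Poisson}(q)$ respectively. These two laws are within $q^2$ in total variation. So $g$, $g_{-r}$ and $G_{\hat\rho}$ are within $mq^2+q\le P/m$ of each other in total variation, proving (b).

For (d), put $\rho_s=\rho+s\delta$. For any $k$ of at most linear growth, differentiating the Poisson series gives
$$\frac d{ds}\mathbb E\,k(G_{\rho_s})=\frac1\lambda\int\mathbb E\big[k(G_{\rho_s}+\lambda\phi_\theta)-k(G_{\rho_s})\big]\,d\delta(\theta),$$
where the subtracted term is free because $\delta$ has mass zero. Apply this twice, and note that the second difference of $\ell$ with steps $\lambda\phi_\theta$ and $\lambda\phi_{\theta'}$ is at most $\lambda^2|\phi_\theta\phi_{\theta'}|/4$ in absolute value. ∎

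**Lemma B.2.** Let $Q(z)^2=\operatorname{avg}(w_r^\top z)^2$. In the Gaussian variant, $L(W)\ge\frac13\sqrt\lambda\,\hat{\mathbb E}Q\ge\sqrt N/P$. In the Bernoulli variant, $L(W)\ge N_1/P$.

*Proof.* In the Gaussian variant, $\Psi(f,v)\ge\sqrt{2v/\pi}$. The variances at $z$ and $-z$ sum to $\lambda Q(z)^2$, which gives the first inequality. The second follows from $\hat{\mathbb E}Q^2=N$ and $Q\le\sqrt{nN}$.

In the Bernoulli variant, let $g'$ use an independent mask. Then $g-g'=\lambda\sum_{r\in\mathcal J}\varepsilon_r\phi_r$. Here the $\varepsilon_r$ are independent uniform signs, and $\mathcal J$ contains each unit independently with probability $2q(1-q)\in[q,2q]$. Khintchine's and the Cauchy–Schwarz inequalities give
$$\mathbb E|g|\ge\tfrac12\mathbb E|g-g'|\ge\frac\lambda{2\sqrt2}\,\mathbb E\sum_{r\in\mathcal J}\frac{|\phi_r|}{\sqrt{|\mathcal J|}}\ge\frac{\sqrt\lambda}5\operatorname{avg}|\phi_r|.$$
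The last step uses Jensen's inequality and $\mathbb E[\,|\mathcal J|\mid r\in\mathcal J]\le3/\lambda$. To finish, use $\ell\ge\mu|g|$ and $\hat{\mathbb E}|\phi_r|\ge\|w_r\|/(2\sqrt n)$, which follows from (2). ∎

**Proof of Lemma 5.1.** By homogeneity, $\operatorname{avg}w_r^\top\Delta_r=\eta\alpha g$. With (4), this gives
$$\mathbb EN(W')-N(W)\le2\eta\big(\mathbb E[\alpha g]+\tau d\big).$$
On the sample, $u^\top x_i=w^\top z_i$ for a vector $w$ with $\|w\|^2=u^\top\hat\Sigma u$. We may thus view $f^*$ as an even function of $z$. Since $|s|=\sigma(s)+\sigma(-s)$, it satisfies $\hat{\mathbb E}\bar\alpha f^*\le2B\Gamma(W)$. Convexity gives
$$-\ell'(g,y)\,g\le\ell(f^*,y)-\ell(g,y)-\ell'(g,y)f^*.$$
Taking expectations yields $\mathbb E[\alpha g]\le L^*-L(W)+2B\Gamma(W)$. ∎

**Proof of Lemma 5.2.** By (5), $\mathbb E(N(W')-N)^2\le P\eta(1+N)$. Lemma 5.1 with $f^*=0$ then gives
$$\mathbb EN(W')^2-N^2\le\eta\big(-4NL+P(1+N)\big).\tag{8}$$
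We construct a function $Y$ with $0\le Y\le PN_4$ such that
$$\mathbb EY(W')-Y(W)\le\eta\big(-N^{3/2}/P+P(1+N)\big).\tag{9}$$
In the Gaussian variant, $Y=N^2$ works by (8) and Lemma B.2.

In the Bernoulli variant, convexity gives
$$\lambda\phi_r\,\ell'(g_{-r}+\lambda\phi_r,y)\ge\ell(g_{-r}+\lambda\phi_r,y)-\ell(g_{-r},y)\ge\mu\lambda|\phi_r|-1-2|g_{-r}| .$$
Since $\mathbb E|g_{-r}|\le\sqrt nN_1\le PL$ by Lemma B.2, it follows that
$$w_r^\top\mathbb E\Delta_r\le\eta\big(-\|w_r\|/P+P(1+L)\big).$$
Now use $\|w+\Delta\|^4\le\|w\|^4+4\|w\|^2w^\top\Delta+C(\|w\|^2\|\Delta\|^2+\|\Delta\|^4)$ and (5) to get
$$\mathbb EN_4(W')-N_4\le\eta\big(-N_3/P+PNL+P(1+N)\big).$$
Adding a polynomial multiple of (8) cancels the term $PNL$. As $N_3\ge N^{3/2}$, this proves (9) for $Y=N_4+PN^2$.

By Young's inequality, the right side of (9) is at most $\eta(P-N^{3/2}/P)$. Sum over $t$ and use $\eta T\ge N_4(W_1)$. ∎

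**Proof of Lemma 5.3.** Let $\rho'$ be the smoothed measure of $W'$, and $\delta=\rho'-\rho$.

*Step 1: linearizing $\Phi$.* We have
$$\int\rho'\ln\rho'-\int\rho\ln\rho=\int\ln\rho\,d\delta+\mathrm{KL}(\rho'\|\rho),\qquad\mathrm{KL}(\rho'\|\rho)\le\chi^2:=\int\frac{\delta^2}\rho.$$
Let $k_r(a,w)=\mathbb I\{a=a_r\}K_h(w-w_r)$, so that $\rho=\operatorname{avg}k_r$. By (7),
$$\delta=-\operatorname{avg}\nabla k_r^\top\Delta_r+\delta_2,\qquad|\delta_2|\le Ch^{-2}\operatorname{avg}k_r\|\Delta_r\|^2e^{\|\Delta_r\|/h}.$$
Cauchy–Schwarz and (5) give $\mathbb E\int\delta_2^2/\rho\le P\eta/(mh^4)$. By (6), the linear term has second moment at most $P\eta\,(mh^2)^{-1}\operatorname{avg}k_r^2$. Moreover, $\operatorname{avg}k_r^2\le\rho\min\{m\rho,\|K_h\|_\infty\}$. Thus
$$\mathbb E\chi^2\le\frac{P\eta}{mh^4}+\frac{P\eta}{h^2}\int\min\Big\{\rho,\frac{\|K_h\|_\infty}m\Big\}.$$
The region $\|w\|\le h^{-3}$ contributes at most $2h^{-4d}/m\le2h^3$ to the integral. Its complement contributes at most $Ph^3\sqrt{1+N}$ by Markov's inequality. Therefore $\mathbb E\chi^2\le P\eta h\sqrt{1+N}$.

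Next consider the remainder in Lemma B.1(d). In the Bernoulli variant it is at most $P(1+N)\chi^2$ by Cauchy–Schwarz. In the Gaussian variant, for $j=1,2$,
$$\int\phi^jd\delta=\operatorname{avg}\big[(\phi^j*K_h)(\theta_r')-(\phi^j*K_h)(\theta_r)\big].$$
The function $\phi^j*K_h$ has gradient of norm at most $P(1+\|w\|)$ and Hessian of norm at most $P/h$. So (5) and (6) bound the expected remainder by $P\eta(1+N)/(mh^2)$. In both variants,
$$\mathbb E\Phi(W')-\Phi(W)\le\mathbb E\int\Xi\,d\delta+P\eta h(1+N)^{3/2}.\tag{10}$$

*Step 2: extracting the dissipation.* Put $U=\Xi*K_h$, so that $\int\Xi\,d\delta=\operatorname{avg}[U(\theta_r')-U(\theta_r)]$. By Lemma B.1(a), $V_\rho$ is the sum of the Lipschitz function $\hat{\mathbb E}\psi_\rho'(0)\phi_\theta$ and a function with $P$-Lipschitz gradient. With (7), this gives $\|\nabla^3U\|\le Ph^{-3}$.

Write $\mathbb E\Delta_r=-\eta s_r$. Taylor's theorem, (4), (5) and $m\ge h^{-7}$ give
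$$\mathbb E\int\Xi\,d\delta\le\eta\operatorname{avg}\big[-\nabla U(\theta_r)^\top s_r+\tau\operatorname{Tr}\nabla^2U(\theta_r)\big]+P\eta\sqrt h .$$
Draw $r$ uniformly and $\xi\sim K$, and set $\tilde w=w_r+h\xi$ and $\tilde\theta=(a_r,\tilde w)$. Then $\tilde\theta\sim\rho$ and $\nabla U(\theta_r)=\mathbb E_\xi\nabla\Xi(\tilde\theta)$. Also,
$$\operatorname{avg}\operatorname{Tr}\nabla^2U(\theta_r)=-\int\nabla\Xi^\top\nabla\rho .$$
The average in the Taylor bound therefore equals
$$-\mathbb E_{r,\xi}\,\nabla\Xi(\tilde\theta)^\top\big(s_r+\tau\nabla\ln\rho(\tilde\theta)\big)\le-\tfrac12\mathcal I+\tfrac12\mathcal E,\qquad\mathcal E:=\mathbb E_{r,\xi}\|\nabla V_\rho(\tilde\theta)-s_r\|^2.\tag{11}$$

*Step 3: bounding $\mathcal E$.* Almost surely $\nabla V_\rho(\tilde\theta)=\hat{\mathbb E}\,\psi_\rho'(\phi_{\tilde\theta})a_r\sigma'(\tilde w^\top z)z$. By Lemma B.1(b), $s_r$ is within $P/m$ of $\hat{\mathbb E}\,\psi'_{\hat\rho}(\phi_r)a_r\sigma'(w_r^\top z)z$. We pass from the first expression to the second by three replacements, and bound the mean squared cost of each.

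First replace $\sigma'(\tilde w^\top z)$ by $\sigma'(w_r^\top z)$. They differ only on the event $E_z=\{|\tilde w^\top z|\le h|\xi^\top z|\}$. On this event $|\psi_\rho'(\phi_{\tilde\theta})|\le1+\Lambda h|\xi^\top z|$, so the cost is at most $P\max_z\mathbb P(E_z)+Ph^2$. The density of $\tilde w^\top z/\|z\|$ is bounded by the integral of its absolute derivative, and hence by
$$\int\|\nabla\rho\|\le\frac1\tau\int\big(\|\nabla\Xi\|+\|\nabla V_\rho\|\big)d\rho\le P\big(\sqrt{\mathcal I}+\sqrt{1+N}\big).$$
On $E_z$, either $\|\xi\|>h^{-1/2}$ or $|\tilde w^\top z|\le\sqrt h\|z\|$. Thus $\mathbb P(E_z)\le P\sqrt h(\sqrt{\mathcal I}+\sqrt{1+N})$.

Second, replace $\phi_{\tilde\theta}$ by $\phi_r$, at cost $Ph^2$ by Lemma B.1(a). Third, replace $\psi'_\rho$ by $\psi'_{\hat\rho}$, at cost $Ph(1+N)^{3/2}$ by Lemma B.1(c). Altogether,
$$\mathcal E\le P\sqrt h\big(\sqrt{\mathcal I}+(1+N)^{3/2}\big)\le\tfrac12\mathcal I+P\sqrt h(1+N)^{3/2}.$$
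Combining this with (10) and (11) proves the lemma. ∎

**Proof of Lemma 5.4.** Constants here may depend on $C_1$. Let $c(\theta)=-\hat{\mathbb E}\,\psi_\rho'(0)\phi_\theta$. This function is odd in $a$, and it is $1$-Lipschitz and positively homogeneous in $w$. Put $\Gamma_\rho=\max_{a,\|w\|=1}c(a,w)\in[0,1]$. For large $C_2$, Lemma B.1(b,c) gives $|\Gamma(W)-\Gamma_\rho|\le1/p\le\sqrt\Lambda$, so it suffices to bound $\Gamma_\rho$. By Lemma B.1(a) and (2),
$$-c(\theta)\le V_\rho(\theta)\le-c(\theta)+\Lambda\|w\|^2/4.\tag{12}$$

Choose a radius $R\le P$ with $R\ge\max\{4,\ 1+2/\Lambda,\ \int\|w\|^2d\rho\}$. Then $\int_{\|w\|>R}\|w\|\,d\rho\le1$, and for each sign $a$ the set $\{a\}\times\{\|w\|\le R\}$ has mass in $[1/4,1/2]$. Let $\rho_a$ be the normalized restriction of $\rho$ to this set. Let $\pi_a\propto e^{-V_\rho/\tau}$ be the Gibbs density on the same set, where $|V_\rho|\le P$.

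Apply Theorem A.1 to $u=\sqrt{\rho_a/\pi_a}$, whose gradient is $u\nabla\Xi/(2\tau)$:
$$\mathrm{TV}(\rho_a,\pi_a)^2\le\operatorname{Var}_{\pi_a}(u)\le e^P\int\|\nabla\Xi\|^2d\rho_a\le4e^P\,\mathcal I .$$
For large $C_2$, this implies $\int V_\rho\,d\rho_a\le\int V_\rho\,d\pi_a+1$.

The density $\pi_a$ minimizes $\int V_\rho\,d\pi+\tau\int\pi\ln\pi$ among densities on the ball, and $\int\pi_a\ln\pi_a\ge-\ln(\omega_dR^d)$. Compare it with the uniform density on the unit ball around a point $w_0$ with $\|w_0\|\le R-1$. Since $\tau d\ln R\le C$, (12) gives
$$\int V_\rho\,d\rho_a\le-c(a,w_0)+\Lambda\|w_0\|^2/4+C .$$
For a sign that attains $\Gamma_\rho$, take $w_0$ of length $2\Gamma_\rho/\Lambda$ in the maximizing direction. The right side becomes $C-\Gamma_\rho^2/\Lambda$. For the other sign take $w_0=0$. Using $c\ge-V_\rho$ inside the ball and $c\ge-\|w\|$ outside, we obtain
$$\int c\,d\rho\ge\frac{\Gamma_\rho^2}{4\Lambda}-C .$$
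On the other hand, $f=\mathbb E_bg$ and $\ell\ge\mu|g|-2$, so
$$\int c\,d\rho\le\hat{\mathbb E}|f(z;W)|+Ph\le\frac{L(W)+2}\mu+1 .$$
The last two inequalities prove the claim. ∎

**Proof of Theorem 4.1.** Since $F(\rho)\le P(1+N)$ and $\rho\le h^{-d}$, we have
$$\Phi(W_1)\le P\big(1+N(W_1)+\ln(1/h)\big).$$
Since $F\ge0$ and Gaussians maximize entropy for a given second moment, $\Phi(W)\ge-P\ln(2+N(W))$. Lemma 5.1 gives $\mathbb EN(W_{T+1})\le N(W_1)+6\eta T$.

Let $t$ be uniform on $[T]$. Sum Lemma 5.3 over time, and use Lemma 5.2 and Jensen's inequality:
$$\mathbb E\,\mathcal I(W_t)\le P\sqrt h+P\,\frac{1+N(W_1)+\ln(1/h)+\ln(\eta T)}{\eta T}.\tag{13}$$

We fix the constants in the following order.

1. By Lemma 5.2, choose $C_1$ so that $\mathbb P\{N(W_t)>p^{C_1}\}\le1/p$.
2. Take $C_2$ from Lemma 5.4.
3. Set $h=\exp(-p^{C_3})$. Choose $C_3$, and then $C_0$, so large that $h$ and $m$ meet the conditions of Lemmas 5.3 and 5.4 and that (13) is at most $\exp(-p^{C_2})/p$.

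By Markov's inequality, Lemma 5.4 applies to $W_t$ with probability at least $1-2/p$. Summing Lemma 5.1 with $f^*=0$ gives $\mathbb EL(W_t)\le4$. Since $\Gamma\le1$ always,
$$\mathbb E\,\Gamma(W_t)\le C\sqrt{\Lambda/\mu}+2/p\le C\sqrt{\Lambda/\mu}.$$
Summing Lemma 5.1 for the given $f^*$ now yields
$$\mathbb EL(W_t)\le L^*+CB\sqrt{\Lambda/\mu}+\tau d+\frac{N(W_1)}{2\eta T}.$$
The last two terms total at most $\lambda$. ∎

**Proof of Theorem 4.2.** For $J\ge2$, let $\mathcal H_J$ be the class of functions $x\mapsto\sum_{j\le J}c_j\sigma(u_j^\top x)$. Let $\Omega_J$ be the supremum of $|\mathbb P(E)-\mathbb P_n(E)|$ over the sets
$$\{|y-k(x)|>s\},\qquad\{|k(x)|>s\},\qquad\{y\,k(x)\le0\},\qquad k\in\mathcal H_J,\ s\ge0 .$$
The last set equals $\{|y-k(x)|\ge|y+k(x)|\}$. Thus all of them are defined by thresholding bounded-depth ReLU networks in $(x,y)$ with $O(Jd)$ parameters. Theorems A.2 and A.3 give
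$$\mathbb E\,\Omega_J\le C\sqrt{Jd\ln(2Jd)/n}.\tag{14}$$
The class $\mathcal H_J$ is closed under linear maps of the input. So $\Omega_J$ also covers the data-dependent map $A$ and both values of $\zeta$.

Fix $W$, and write $\mathbb E_{\mathcal D}$ for the expectation over a test pair $(z,y)=(\zeta Ax,y)$. Let $f_J$ be the average of $\phi_r$ over $J$ independent uniform indices $r$. For every $z$, the expectation of $|f_J-f|$ over the indices is at most $Q(z)/\sqrt J$. Integrating over $s\in[0,4]$ shows that the truncated test and training errors of $f_J$ differ by at most $4\Omega_J$. Replacing $f$ by $f_J$ and back gives
$$\mathcal R(W)\le L(W)+\frac{\hat{\mathbb E}Q}{\sqrt J}+4\Omega_J+\mathbb E_{\mathcal D}\min\Big\{4,\frac Q{\sqrt J}\Big\}.$$

To control the last term, draw $u\sim\mathcal N(0,J^{-1}\operatorname{avg}w_rw_r^\top)$. Then $u^\top z\sim\mathcal N(0,Q(z)^2/J)$, so
$$0.3\min\{4,Q/\sqrt J\}\le\mathbb E_u\min\{4,|u^\top z|\}\le Q/\sqrt J .$$
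The function $|u^\top z|$ is a network of width two. Hence the last term is at most $C(\hat{\mathbb E}Q/\sqrt J+\Omega_J)$. By Lemma B.2, simultaneously for all $W$,
$$\mathcal R(W)\le\Big(1+\frac C{\sqrt{\lambda J}}\Big)L(W)+C\,\Omega_J.\tag{15}$$

Take $J=\lceil1/(\lambda\epsilon^2)\rceil$, so that $\mathbb E\Omega_J\le C\epsilon$ by (14). Each $f^*\in\mathcal F_B$ lies in $\hat{\mathcal F}_{\hat B}$ for a random $\hat B$ with $\mathbb E\hat B\le B$, by Jensen's inequality. Average Theorem 4.1 over the sample and use $B\sqrt\Lambda=\sqrt2\,\epsilon$. For uniform $t$, this gives $\mathbb EL(W_t)\le\mathbb E|y-f^*(x)|+C\epsilon$. Since also $\mathbb EL(W_t)\le4$, the theorem follows from (15). ∎

**Proof of Theorem 4.3.** If $yg\le0$, then $\ell(g,y)\ge\ln2$. Let $J$ be the number of units retained by $b_t$, plus two. The mask is independent of the sample and of $W_t$, so
$$\mathbb E\,\mathcal R(W_t;b_t)\le\frac{\mathbb EL(W_t)}{\ln2}+\mathbb E\,\Omega_J .$$
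We have $\mathbb EJ\le3/\lambda$ and $\mathbb EJ^2\le C/\lambda^2$. Jensen's inequality gives $\mathbb E[J\ln J]\le\mathbb EJ\cdot\ln(\mathbb EJ^2/\mathbb EJ)$. Therefore (14) yields
$$\mathbb E\,\Omega_J\le C\sqrt{d\ln(2d/\lambda)/(\lambda n)}\le C\epsilon.$$
Apply Theorem 4.1 as in the previous proof, using $B\sqrt{\Lambda/\mu}=\epsilon$ and $\mu\,\mathbb E|f^*|\le\mu B=\epsilon$. Under Assumption 1 we have $\gamma\le1$, so $B\ge1$, and the competitor $Bf^*$ has logistic loss at most $e^{-B\gamma}=\epsilon$. ∎

**Proof of Corollary 4.4.** For the first item, let $s\in\{0,2,\dots,2k\}$ be $k$ plus the sum of the coordinates in $S$. Then
$$(-1)^ky=1-\sigma(s)+2\sum_{j=1}^{k-1}(-1)^{j+1}\sigma(s-2j).$$
By (1), the parity lies in $\mathcal F_{8k^2}$ and has network margin at least $1/(8k^2)$. Apply Theorems 4.2 and 4.3. After clipping to $[-1,1]$, the squared error is at most twice the absolute error.

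For the second item, the parities are orthonormal. Their squared projections onto a space of dimension $n$ therefore sum to at most $n$. Average over $S$. Similarly, for a feature map $\varphi$ of norm at most one, Bessel's inequality gives $\sum_S\|\mathbb E\,y\varphi(x)\|^2\le1$, and the margin is at most $\|\mathbb E\,y\varphi(x)\|$.

For the third item, rows with the same outer weight receive identical updates. For each $\zeta$, the network thus has the form $\sigma(u^\top x)-\sigma(v^\top x)$. The sets on which it is positive and negative are convex and disjoint. Varying two coordinates in $S$ gives four inputs whose positive pair and negative pair share a midpoint. So at least one of the four has $yf\le0$. ∎

**Lemma B.3.** Suppose the inputs have unit norm before the constant coordinate is appended. Let $w$ be standard Gaussian on the original coordinates. Suppose a map $v$ with $\|v\|\le1$ satisfies $y\,\mathbb E_w[v(w)^\top x\,\mathbb I\{w^\top x\ge0\}]\ge\gamma_0$ almost surely, where $y=\pm1$. Then Assumption 1 holds with $\gamma=\gamma_0^2/8$.

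*Proof.* Put $s=\gamma_0/2$ and $k(x)=s^{-1}\mathbb E_w[\sigma((w+sv(w))^\top x)-\sigma(w^\top x)]$. This differs from the kernel predictor by at most $\mathbb P\{|w^\top x|\le s\}\le s$, so $y\,k(x)\ge\gamma_0/2$. Split $\sigma$ as in the proof of (1). The even part of $k$ has norm at most $(2+s)/(2s)$. The linear part is bounded by $1/2$ and so has norm at most $3/2$. Since $\gamma_0\le1$, we get $k\in\mathcal F_{4/\gamma_0}$, and rescaling finishes the proof. ∎
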